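# Strongly Monotone Nash Games with Penalized Shared Constraints: The Variational Equilibrium Is the Only Robust Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nash games with shared constraints typically have a continuum of generalized Nash equilibria (GNE), from which it is customary to pick the variational equilibrium (VE). We ask whether the players' own reasoning supports this choice. We consider strongly monotone games with compact convex strategy sets and finitely many smooth convex constraints with a Slater point. The constraints are enforced by a sufficiently large common fine per unit of violation. The fine alone makes no selection: every GNE whose multipliers lie below it is a strict equilibrium. It is shown that (a) the VE is robust to incomplete information in the sense of Kajii and Morris, and (b) no other equilibrium is. Indeed, under a suitable information structure, an arbitrarily small probability of commitment types forces every type to play close to the VE in every equilibrium. The VE is also the limit of all equilibria of a smooth global game on a circle with nonconstant capacity, even at states where the capacity is known exactly. Neither strategic complementarities nor a potential is assumed.**

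## I. INTRODUCTION

This paper concerns equilibrium selection in games whose players must jointly respect a *shared constraint*. Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$. Player $i$ chooses $x_i\in U_i\subseteq\mathbb R^{m_i}$ and has cost $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum m_i$. Let $U=\prod U_i$, let $x^{-i}$ denote the strategies of the players other than $i$, and let
$$\mathbb C=\{x\mid c_k(x)\le 0,\ k=1,\dots,q\}.$$
Player $i$ solves
$$\mathrm A_i(x^{-i})\qquad \min_{x_i\in U_i}\ \varphi_i(x_i,x^{-i})\quad\text{subject to}\quad (x_i,x^{-i})\in\mathbb C .$$
Put $F_i=\nabla_i\varphi_i$ and $F=(F_1,\dots,F_N)$.

*Definition 1.1:* A point $x\in U\cap\mathbb C$ is a *generalized Nash equilibrium* (GNE) if $x_i$ solves $\mathrm A_i(x^{-i})$ for every $i$. It is a *variational equilibrium* (VE) if $F(x)^T(y-x)\ge0$ for all $y\in U\cap\mathbb C$.

In convex games every VE is a GNE. Under a constraint qualification, the VEs are the GNEs at which all players have the same multipliers [3], [4]. The gap between the two concepts is large. If $\varphi_i=\frac12(x_i-1)^2$, $U_i=[0,1]$ and the constraint is $x_1+x_2\le1$, then every division of the unit is a GNE, while $(\frac12,\frac12)$ is the only VE.

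Kulkarni and Shanbhag [1], [2] proposed the VE as a *refinement* of the GNE, and used degree theory to give conditions under which a game with a GNE has a VE. Such results show that the refinement is nonempty. They do not show that the discarded equilibria are worse predictions. The usual arguments for the VE, tractability and uniform prices, are those of an analyst or a regulator, and a recent account [5] regards the VE as a coordinated decision rather than an outcome of autonomous play. A noncooperative foundation needs answers to two questions.

**(a)** Does the VE survive when the players have slight doubts about the game they are playing?

**(b)** Do all the other GNEs fail this test?

Players who are unsure of one another may violate the constraint, so the model must say what happens when they do. We assume that each pays a fine $M$ per unit of violation.¹ With $z^+=\max(z,0)$, let
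$$P(x,b)=M\sum_k(c_k(x)-b)^+,\qquad P(x)=P(x,0),\qquad u_i=\varphi_i+P. \tag{1}$$
The parameter $b$ shifts the capacity. Let $\mathcal G^M$ be the Nash game with costs $u_i$ and strategy sets $U_i$. This is the standard exact penalty formulation [6], [7], and it retains the multiplicity of the GNE. In the example above, every GNE is a strict equilibrium of $\mathcal G^M$ once $M\ge1$.

Our test is that of Kajii and Morris [8], stated here for compact strategy sets.

*Definition 1.2:* An *elaboration* of $\mathcal G^M$ is a Bayesian game with action sets $U_i$, countable type sets, a common prior under which every type has positive probability, and bounded costs that are continuous in $x$. A type of player $i$ is *normal* if it assigns probability one to its cost function being $u_i$. In an *$\varepsilon$-elaboration*, all players are normal with probability at least $1-\varepsilon$. A point $x\in U$ is *robust* if for every $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-elaboration has a Bayesian Nash equilibrium whose play $X$ satisfies $\Pr(\|X-x\|>\delta)\le\delta$.

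We answer both questions under Assumption 1 below, whose main requirements are that $F$ be strongly monotone and $M$ large. Section II shows that the VE is robust (Theorem 2). Sections III and IV address **(b)**, which is the main contribution. For every $\varepsilon$ we construct a finite $\varepsilon$-elaboration in which *every* type plays within $\varepsilon$ of the VE in *every* equilibrium (Theorem 11). Each player has just one type that is not normal, and that type has a dominant strategy, so the elaboration is canonical in the sense of [9]. Hence the VE is the only robust equilibrium (Theorem 12). The same method shows that a global game with uncertain capacity selects the VE (Theorem 9).

Selection by smoothing a constraint goes back to Nash [10]; see also [11], [12]. In Theorem 11 the constraint is neither smoothed nor uncertain. For smooth, strictly monotone games Ui [13] showed that the correlated equilibrium is unique, which implies robustness [8], [14]. Our proof of Theorem 2 uses the same summation of first-order conditions, but $\mathcal G^M$ may have a continuum of strict equilibria. In games with many equilibria, even a unique potential maximizer can fail to be robust [15], although in finite games it is robust to canonical elaborations [9].

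The spread of behavior from rare types is the mechanism of [16], [17]. General results of this kind typically rest on $p$-dominance [8], [20] or on strategic complementarities [18], [19]. We borrow from [18] the idea of translating all strategies along the signal space, but no order structure is available here. In its place we prove an $L^2$ bound on the derivatives of equilibrium strategies that is uniform as the noise vanishes (Theorem 7).

¹ Some common unit of cost is unavoidable, since rescaling one $\varphi_i$ leaves the GNEs unchanged and generally moves the VE [5]. Corollary 13 treats unequal fines.

### A. Background for the analysis

The following is assumed throughout. Let $D$ be the diameter of $U$.

*Assumption 1:*
1) Each $U_i$ is nonempty, compact and convex, and $\varphi_i\in C^2(\mathbb R^m)$.
2) There is $\mu>0$ with $v^T\nabla F(x)v\ge\mu\|v\|^2$ for all $x\in U$ and $v\in\mathbb R^m$.
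3) Each $c_k$ is convex and $C^2$ on $\mathbb R^m$, and there are $x^\circ\in U$ and $\gamma>0$ with $c_k(x^\circ)\le-2\gamma$ for all $k$.
4) $M>0$ and $M\ge D\max_U\|F\|/\gamma$.

Item 2 is Rosen's sufficient condition [3] for uniqueness of the VE. It makes $u_i$ strongly convex in $x_i$ with modulus $\mu$. Also, $u_i$ is Lipschitz in $x_i$ with constant
$$\Lambda=\max_i\max_U\Big(\|F_i\|+M\sum_k\|\nabla_ic_k\|\Big).$$

*1) Variational inequalities and fines:* For $b\ge-\gamma$, the game with constraints $c_k\le b$ has a unique VE [21], denoted $\bar x(b)$. We write $\bar x=\bar x(0)$. The next facts are standard in the theory of exact penalties.

**Proposition 1:**
1) For $b\ge-\gamma$, $\bar x(b)$ is continuous in $b$ and is the only $x\in U$ with
$$F(x)^T(y-x)+P(y,b)-P(x,b)\ge0\qquad\forall y\in U. \tag{2}$$
2) An equilibrium of $\mathcal G^M$ that lies in $\mathbb C$ is a GNE. A GNE at which every player has Lagrange multipliers not exceeding $M$ is a strict equilibrium of $\mathcal G^M$.

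*Proof:* 1) Let $x=\bar x(b)$. Slater's condition gives $\lambda_k\ge0$ with $F(x)^T(y-x)+\sum_k\lambda_k(c_k(y)-b)\ge0$ on $U$. Taking $y=x^\circ$ shows $\sum\lambda_k\le M$, and (2) follows. If $x,x'$ satisfy (2) for $b,b'$, adding the two inequalities gives $\mu\|x-x'\|^2\le2Mq|b-b'|$.

2) The first claim holds because $u_i=\varphi_i$ on $\mathbb C$. For the second, player $i$'s Lagrangian is minimized at $x_i$, equals $u_i$ there, and nowhere exceeds $u_i$. Strictness follows from strong convexity. ■

*2) Lipschitz functions:* We use the following facts [22]. Lipschitz functions are differentiable almost everywhere, and $\nabla(\psi^+)=\mathbf 1_{\{\psi>0\}}\nabla\psi$ a.e. for Lipschitz $\psi$. For Lipschitz $\tau:\mathbb R\to\mathbb R$, a Borel set $S$ and Borel $w\ge0$, the area formula states that
$$\int_Sw(z)|\tau'(z)|\,dz=\int\sum_{z\in S:\ \tau(z)=r}w(z)\,dr. \tag{3}$$
Finally, consider a bounded sequence of absolutely continuous functions on the circle $\mathbb T=\mathbb R/\mathbb Z$ whose derivatives are bounded in $L^2$. It has a subsequence that converges uniformly to an absolutely continuous limit, with derivatives converging weakly in $L^2$.

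## II. ROBUSTNESS OF THE VARIATIONAL EQUILIBRIUM

We begin with **(a)**.

**Theorem 2:** Every $\varepsilon$-elaboration of $\mathcal G^M$ has an equilibrium with $\mathbb E\|X-\bar x\|^2\le N\Lambda D\varepsilon/\mu$. In particular, $\bar x$ is robust.

*Proof:* For $\eta>0$ let $P_\eta=M\sum_k\eta\log(1+e^{c_k/\eta})$. This function is convex and $C^2$, and $0\le P_\eta-P\le Mq\eta$. Replace $P$ by $P_\eta$ in the costs of the normal types.

A behavior strategy is an element of a countable product of spaces of probability measures on $U_i$. This product is convex, compact and metrizable. Expected costs are continuous, and affine in a player's own strategy. The modified game therefore has an equilibrium by the Fan–Glicksberg fixed point theorem [23].

A normal type of player $i$ has a strongly convex, differentiable conditional cost. It thus plays a pure action, and conditional on that type,
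$$(F_i(X)+\nabla_iP_\eta(X))^T(X_i-\bar x_i)$$
has nonpositive expectation. For the other types, whose total probability is at most $\varepsilon$, this quantity is at most $\Lambda D$. Summing over $i$ and using the convexity of $P_\eta$,
$$\mathbb E\big[F(X)^T(X-\bar x)+P(X)-P(\bar x)\big]\le N\Lambda D\varepsilon+Mq\eta .$$
By strong monotonicity and (2), the integrand is at least $\mu\|X-\bar x\|^2$. As $\eta\to0$ the costs converge uniformly, so any limit point of these equilibria is an equilibrium of the original elaboration. It satisfies the stated bound, and Chebyshev's inequality gives robustness. ■

## III. GAMES WITH NOISY SIGNALS

Question **(b)** requires control of all the equilibria of a perturbed game. We obtain it for the following family.

A state $t_0\in\mathbb T$ has a smooth density $p>0$. Player $i$ observes $t_i=t_0+\sigma e_i$, where $0<\sigma<\frac14$. The noise $e=(e_1,\dots,e_N)$ is independent of $t_0$ and has a smooth density $g$ on $\mathbb R^N$, supported in $[-1,1]^N$. Let $\beta:\mathbb T\to[-\gamma,\infty)$ and $\kappa:\mathbb T\to[0,\infty)$ be smooth.

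*Definition 3.1:* $\Gamma_\sigma$ is the Bayesian game with these signals and with costs
$$v_i(x,t_0)=\varphi_i(x)+P(x,\beta(t_0))+\kappa(t_0)R_i(x_i),$$
where $R_i(x_i)=u_i(x_i,\bar x^{-i})-u_i(\bar x)$.

The function $\beta$ describes the capacity. The function $\kappa$ will represent the odds of facing opponents who are committed to $\bar x$. Put $R(x)=\sum_iR_i(x_i)$. By (2) and strong convexity,
$$R_i(x_i)\ge\tfrac\mu2\|x_i-\bar x_i\|^2. \tag{4}$$

Write $t=(t_0,\dots,t_N)$, and $t_{-j}$ for all coordinates except $t_j$. The letter $K$ denotes constants that depend neither on $\sigma$ nor on the strategies. The density of $t$ is
$$f(t)=p(t_0)\,\sigma^{-N}g\Big(\frac{t_1-t_0}\sigma,\dots,\frac{t_N-t_0}\sigma\Big).$$
With $\rho=p'/p$, it satisfies, for $i\in\mathcal N$,
$$\sum_{j=0}^N\partial_jf=\rho(t_0)f,\qquad\int f\,dt_{-i}\ge\min p,\qquad\int|\partial_if|\,dt_{-i}\le\frac K\sigma. \tag{5}$$

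For strategies $s_i:\mathbb T\to U_i$, write $s(t)=(s_1(t_1),\dots,s_N(t_N))$. Type $t_i$ minimizes
$$V_i(y,t_i)=\int v_i(y,s^{-i}(t),t_0)f(t)\,dt_{-i}$$
over $y\in U_i$. This function is strongly convex in $y$, also against mixed strategies, so all equilibria are pure. We modify them on null sets so that every type optimizes.

**Lemma 3:** Best responses are Lipschitz in the signal with constant $K/\sigma$, and $\Gamma_\sigma$ has an equilibrium.

*Proof:* Let $y,y'$ be optimal at signals $r,r'$. By strong convexity and (5),
$$\mu(\min p)\|y-y'\|^2\le V_i(y',r)-V_i(y,r)+V_i(y,r')-V_i(y',r')\le\frac K\sigma\|y-y'\||r-r'|.$$
The best response map is thus a continuous self-map of a compact convex set of Lipschitz profiles, and Schauder's theorem applies. ■

Fix an equilibrium $s$. Set $s_i'=0$ where $s_i$ is not differentiable, and write $s'=(s_1'(t_1),\dots,s_N'(t_N))$. Let $J_i(t)=v_i(s(t),t_0)$, a Lipschitz function. The map $r\mapsto V_i(s_i(r),t_i)$ is minimized at $r=t_i$. For almost every $t_i$ it can be differentiated there under the integral sign, which gives
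$$\mathbb E[\partial_iJ_i\mid t_i]=0. \tag{6}$$

If $P$ were smooth, we could differentiate player $i$'s first-order condition along the diagonal, multiply by $s_i'$ and sum. The result would involve $s'^T(\nabla F+\nabla^2P)s'\ge\mu\|s'\|^2$. But play may lie on the kink of $P$ with positive probability, and there different players may use different subgradients, as they do at a non-variational GNE. We show next that the kink contributes to cross derivatives only where it is crossed transversally, and that all players weigh such crossings by the same measure.

### A. The structure of the contact set

Fix $k$ and define
$$\psi(t)=c_k(s(t))-\beta(t_0),\qquad a_0(t)=-\beta'(t_0),\qquad a_i(t)=\nabla_ic_k(s(t))^Ts_i'(t_i).$$
Then $\partial_j\psi=a_j$ almost everywhere, and also at every point where $a_j\ne0$. For $j=0,\dots,N$, let $Z_j=\{\psi=0,\ a_j\ne0\}$. For fixed $t_{-j}$, the points of $Z_j$ are isolated zeros of $\psi$, so they are countable. Define a Borel measure $\nu_j$ on $Z_j$ by
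$$\int w\,d\nu_j=\int\sum_{t_j:\ t\in Z_j}\frac{w(t)}{|a_j(t)|}\,dt_{-j}.$$

**Lemma 4:** Let $i\ne j$ belong to $\{0,\dots,N\}$.
1) For almost every $t_{-j}$, there is no $t_j$ with $t\in Z_i\setminus Z_j$.
2) The measures $\nu_i$ and $\nu_j$ agree on $Z_i\cap Z_j$.
3) $\int fa_0^2\,d\nu_0<\infty$.

*Proof:* Freeze all coordinates except $(r,z)=(t_i,t_j)$. We claim that for Borel $w\ge0$,
$$\int\sum_{r:\,(r,z)\in Z_i}w\frac{|a_j|}{|a_i|}\,dz=\int\sum_{z:\,(r,z)\in Z_i}w\,dr. \tag{7}$$

Each $(r,z)\in Z_i$ has an integer $n\ge4$ such that $|\psi(\tilde r,z)|\ge|\tilde r-r|/n$ whenever $|\tilde r-r|\le1/n$. Partition $Z_i$ into countably many Borel pieces, each having a common $n$ and lying in a square of side $1/n$. Two points $(r,z),(\tilde r,\tilde z)$ of one piece satisfy
$$|\tilde r-r|/n\le|\psi(\tilde r,z)-\psi(\tilde r,\tilde z)|\le\operatorname{Lip}(\psi)|z-\tilde z|.$$
The piece is therefore a graph $\{(\tau(z),z):z\in S\}$ over a Borel set $S$, and $\tau$ extends to a Lipschitz function on $\mathbb R$.

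Put $s_0=\beta$. Almost every $z\in S$ is an accumulation point of $S$ at which $\tau$ and $s_j$ are differentiable. Moreover, $s_i$ is differentiable at $\tau(z)$ because $a_i\ne0$. Differentiating $\psi(\tau(z),z)=0$ along $S$ gives $a_i\tau'+a_j=0$. Now (3) proves (7) on each piece, and we sum over the pieces.

Take $w=\mathbf 1_{Z_i\setminus Z_j}$ in (7). The left side vanishes, and integrating over the frozen coordinates proves 1). Taking $w=\tilde w\mathbf 1_{Z_j}/|a_j|$, with $\tilde w\ge0$ arbitrary, proves 2).

For 3), fix $t_{-0}$. The zeros of $\psi$ then form a level set of $\beta$. Any finitely many of them divide $\mathbb T$ into arcs, each containing a zero of $\beta'$ by Rolle's theorem. The sum of $|\beta'|$ over these points is thus at most $\int|\beta''|$. Hence $\int fa_0^2\,d\nu_0\le(\max f)\int|\beta''|$. ■

By 2), there is a single measure $\nu$ on $\bigcup_jZ_j$ whose restriction to each $Z_j$ is $\nu_j$. It supplies the boundary term in an integration by parts.

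**Lemma 5:** Let $i\ne j$, or $i=j=0$. If $W$ is smooth and $\int|Wa_ia_j|\,d\nu<\infty$, then
$$\int\mathbf 1_{\{\psi>0\}}\,\partial_j(Wa_i)\,dt=-\int Wa_ia_j\,d\nu .$$

*Proof:* For fixed $t_{-j}$, the function $G=Wa_i$ is Lipschitz in $t_j$. For almost every $t_{-j}$, each zero of $\psi$ with $G\ne0$ has $a_j\ne0$. This is Lemma 4 if $i\ne j$, and is immediate if $i=j=0$. By hypothesis, the sum of $|G|$ over these zeros is finite for almost every $t_{-j}$.

Fix such a $t_{-j}$. If $\psi>0$ on the whole circle, it contributes zero to both sides. Otherwise $\{\psi>0\}$ is a union of disjoint open arcs whose endpoints are zeros of $\psi$. A zero with $a_j>0$ is the left endpoint of exactly one arc and the right endpoint of none, and the reverse holds if $a_j<0$. Integrating over the arcs gives
$$\int_{\{\psi>0\}}\partial_jG\,dt_j=-\sum_{t_j:\ t\in Z_j}\operatorname{sgn}(a_j)G .$$
Now integrate over $t_{-j}$. ■

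### B. An energy inequality

We restore the index $k$, writing $\psi^k,a_j^k,Z_j^k,\nu^k$. Let $a^k=\sum_{j=0}^Na_j^k$, and let
$$B(t)=\nabla F(s(t))+M\sum_k\mathbf 1_{\{\psi^k>0\}}\nabla^2c_k(s(t)),$$
with blocks $B_{ij}$. Then $v^TBv\ge\mu\|v\|^2$ for all $v$. Almost everywhere,
$$\partial_iJ_i=F_i(s)^Ts_i'+M\sum_k\mathbf 1_{\{\psi^k>0\}}a_i^k+\kappa(t_0)(R_i\circ s_i)'(t_i), \tag{8}$$
so $|\partial_iJ_i|\le K\|s_i'\|$. The next lemma extracts second-order information from one player's optimality.

**Lemma 6:** Let $i\in\mathcal N$, let $\xi\ge0$ be smooth on $\mathbb T$, and put $W=\xi(t_i)f$. Then
$$\int Ws_i'^TB_{ii}s_i'\,dt+M\sum_k\int W(a_i^k)^2\,d\nu^k\le-\int\xi(t_i)\,\partial_iJ_i\,\partial_if\,dt. \tag{9}$$

*Proof:* For $h>0$, let $t^h$ be $t$ with $t_i$ replaced by $t_i+h$, and let $d=s_i(t_i+h)-s_i(t_i)$. The function
$$\lambda\mapsto v_i(s_i(t_i)+\lambda d,\ s^{-i}(t),\ t_0)$$
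is convex on $[0,1]$. Let $\ell_0(t)$ be its right derivative at $0$ and $\ell_1(t)$ its left derivative at $1$. Optimality at $t_i$ and at $t_i+h$ gives $\int\ell_0f(t)\,dt_{-i}\ge0$ and $\int\ell_1f(t^h)\,dt_{-i}\le0$. Consequently
$$\int W\,\frac{\ell_1-\ell_0}{h^2}\,dt\le-\int\xi(t_i)\,\frac{\ell_1}h\,\frac{f(t^h)-f(t)}h\,dt. \tag{10}$$

On the right, substitute $t_i-h$ for $t_i$. Then $-\ell_1/h$ becomes the directional derivative of $v_i$ in $x_i$, at $(s(t),t_0)$, in the direction $(s_i(t_i-h)-s_i(t_i))/h$. Directional derivatives are Lipschitz in the direction, so $\ell_1/h$ is bounded and tends to $\partial_iJ_i$ almost everywhere. The right side of (10) therefore tends to the right side of (9).

On the left, $\ell_1-\ell_0$ is a sum of nonnegative contributions from $\varphi_i$, from each constraint and from $\kappa R_i$. Discard the last and fix $t_{-i}$. Where $s_i$ is differentiable, the contribution of $\varphi_i$, divided by $h^2$, tends to $s_i'^T\nabla_iF_i\,s_i'$. If also $\psi^k>0$, that of constraint $k$ tends to $Ms_i'^T\nabla^2_{ii}c_k\,s_i'$.

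Next take finitely many values $r$ of $t_i$ for which $t\in Z_i^k$. For small $h$ and $t_i\in(r-h,r)$, the numbers $\psi^k(t)$ and $\psi^k(t^h)$ have strictly opposite signs. Moreover $d=hs_i'(r)+o(h)$, uniformly on this interval. The contribution of constraint $k$ to $\ell_1-\ell_0$ there is thus $Mh|a_i^k|+o(h)$, with $a^k_i$ evaluated at $r$. So the interval contributes $MW|a_i^k|+o(1)$ to the integral in $t_i$.

Apply Fatou's lemma outside these shrinking intervals, and then exhaust the values $r$. The lower limit of the integral in $t_i$ is at least
$$\int Ws_i'^TB_{ii}s_i'\,dt_i+M\sum_k\sum_{t_i:\ t\in Z_i^k}W|a_i^k|.$$
Fatou's lemma in $t_{-i}$ and the definition of $\nu^k$ give (9). ■

We can now prove the estimate on which the selection results rest.

**Theorem 7:** Every equilibrium of $\Gamma_\sigma$ satisfies $\mathbb E\|s'\|^2\le K$, with $K$ independent of $\sigma$. Moreover, if $\xi\ge0$ is smooth and $\xi\beta'\equiv0$, then
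$$\mu\,\mathbb E\big[\xi(t_0)\|s'\|^2\big]\le-\sum_{i\in\mathcal N}\mathbb E\big[\xi(t_0)\kappa'(t_0)(R_i\circ s_i)'(t_i)\big]+K_\xi\sqrt\sigma, \tag{11}$$
where $K_\xi$ depends neither on $\sigma$ nor on $s$.

*Proof:* Lemma 6 with $\xi=1$, together with (5), gives
$$\int f(a_i^k)^2\,d\nu^k\le\frac K\sigma\int_{\mathbb T}\|s_i'\|<\infty,\qquad i\in\mathcal N. \tag{12}$$
By Lemma 4 and the Cauchy–Schwarz inequality, every product $fa_i^ka_j^k$ with $0\le i,j\le N$ is $\nu^k$-integrable. Lemma 5 is therefore available.

Let $\xi\ge0$ be any smooth function, $i\in\mathcal N$ and $W=\xi(t_i)f$. By (5), the right side of (9) equals
$$\sum_{0\le j\le N,\ j\ne i}\int\partial_iJ_i\,\partial_jW\,dt-\mathbb E[\xi(t_i)\rho(t_0)\partial_iJ_i].$$
By (6) we may replace $\rho(t_0)$ by $\rho(t_0)-\rho(t_i)$. The last term is thus at most $K_\xi\sigma\mathbb E\|s'\|$ in absolute value.

In the other terms we insert (8) and integrate by parts in $t_j$. For the constraint terms we use Lemma 5 and the identity $a_i^k\partial_jW=\partial_j(Wa_i^k)-W\partial_ja_i^k$. For $j\in\mathcal N\setminus\{i\}$ this gives
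$$\int\partial_iJ_i\,\partial_jW\,dt=-\int Ws_i'^TB_{ij}s_j'\,dt-M\sum_k\int Wa_i^ka_j^k\,d\nu^k.$$
For $j=0$ the same formula holds with $\kappa'(t_0)(R_i\circ s_i)'$ in place of $s_i'^TB_{ij}s_j'$. Substituting into (9),
$$\begin{aligned}\mathbb E\big[\xi(t_i)s_i'^T(Bs')_i\big]&+M\sum_k\int\xi(t_i)fa_i^ka^k\,d\nu^k\\&\le-\mathbb E\big[\xi(t_i)\kappa'(t_0)(R_i\circ s_i)'\big]+K_\xi\sigma\,\mathbb E\|s'\|.\end{aligned} \tag{13}$$

There is a corresponding identity for the state. Apply Lemma 5 with $i=0$ and $W=f$, sum over $j=0,\dots,N$, and use (5):
$$\int fa_0^ka^k\,d\nu^k=\mathbb E\big[\mathbf 1_{\{\psi^k>0\}}(\beta''+\rho\beta')(t_0)\big]\le K. \tag{14}$$

Now sum (13) over $i$ with $\xi=1$, and add $M$ times (14) for each $k$. The terms on the contact sets combine into squares:
$$\mu\,\mathbb E\|s'\|^2+M\sum_k\int f(a^k)^2\,d\nu^k\le K+K\,\mathbb E\|s'\|.$$
Both terms on the left are therefore bounded independently of $\sigma$. This proves the first claim. With (12) and the Cauchy–Schwarz inequality, it also gives $\int f|a_i^ka^k|\,d\nu^k\le K/\sqrt\sigma$.

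Since $|t_i-t_0|\le\sigma$ on the support of $f$, replacing $\xi(t_i)$ by $\xi(t_0)$ in (13) causes an error of at most $K_\xi\sqrt\sigma$. If $\xi\beta'\equiv0$, then
$$\xi(t_0)\sum_{i\in\mathcal N}a_i^ka^k=\xi(t_0)(a^k)^2\ge0.$$
Summing over $i$ gives (11). ■

**Corollary 8:** Every sequence of equilibria of $\Gamma_\sigma$ with $\sigma\to0$ has a subsequence along which each $s_i$ converges uniformly to an absolutely continuous $x_i:\mathbb T\to U_i$. On any open set where $\beta'=0$, the *limit path* $x=(x_1,\dots,x_N)$ satisfies
$$\mu\|x'\|^2\le-\kappa'\,(R\circ x)'\quad\text{a.e.} \tag{15}$$

*Proof:* By Theorem 7 and (5), $s_i'$ and $(R_i\circ s_i)'$ are bounded in $L^2(\mathbb T)$. Along a subsequence the strategies converge uniformly and these derivatives converge weakly. For continuous $\zeta$, the weight $\int\zeta(t_0)f\,dt_{-i}$ tends to $\zeta(t_i)p(t_i)$ uniformly. Weak lower semicontinuity in (11) then gives
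$$\mu\int\xi p\|x'\|^2\le-\int\xi p\,\kappa'(R\circ x)'$$
for every smooth $\xi\ge0$ supported in the open set. ■

## IV. SELECTION OF THE VARIATIONAL EQUILIBRIUM

### A. Uncertain capacity

When $\kappa\equiv0$, $\Gamma_\sigma$ is a global game in which the players observe the determinant of the capacity with noise. Its definition makes no reference to the VE. If $\beta\equiv0$, every equilibrium of $\mathcal G^M$ survives for all $\sigma$. Any variation in $\beta$ removes this multiplicity in the limit.

**Theorem 9:** Let $\kappa\equiv0$ and let $\beta$ be nonconstant. Then, as $\sigma\to0$,
$$\max_{i\in\mathcal N}\ \max_{r\in\mathbb T}\ \|s_i(r)-\bar x_i(\beta(r))\|\to0,$$
uniformly over all equilibria $s$ of $\Gamma_\sigma$.

*Proof:* By Corollary 8, it suffices to show that every limit path $x$ equals $\bar x\circ\beta$.

Let $I$ be an open arc on which $\beta'\ne0$, and let $\xi\ge0$ be smooth with compact support in $I$. For small $\sigma$, a type with $\xi(t_i)>0$ knows that $t_0\in I$. Given all the signals, each $\psi^k$ vanishes for at most one $t_0\in I$. Such a type therefore assigns probability zero to the kinks. Let
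$$G=M\sum_k\mathbf 1_{\{\psi^k>0\}}\nabla c_k(s),$$
which is a subgradient of $P(\cdot,\beta(t_0))$ at $s$. Optimality gives, for every $y\in U$,
$$\mathbb E\big[\xi(t_i)(F_i(s)+G_i)^T(y_i-s_i)\big]\ge0 .$$
Replace $\xi(t_i)$ by $\xi(t_0)$, at a cost $O(\sigma)$. Sum over $i$, use the subgradient inequality and let $\sigma\to0$:
$$\int_{\mathbb T}\xi p\,\big[F(x)^T(y-x)+P(y,\beta)-P(x,\beta)\big]\ge0 .$$
The bracket is continuous and $\xi$ is arbitrary, so (2) holds at every point of $I$. By Proposition 1 and continuity, $x=\bar x\circ\beta$ on the closure of $\{\beta'\ne0\}$.

This closed set is nonempty. Its complement consists of open arcs on which $\beta$ is constant. By (15), $x$ is also constant on each such arc, and it equals $\bar x\circ\beta$ at the endpoints. ■

The first part of this proof is smoothing in the spirit of [10]. The last part is not. The function $\beta$ may vanish outside an arbitrarily short arc. At distance $d$ from that arc the players know the capacity exactly, and this is mutual knowledge to an order of about $d/(2\sigma)$. They nevertheless approach the VE in every equilibrium.

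### B. A commonly known constraint

We now let $\beta\equiv0$, so that the constraint is never in doubt. Take $p\equiv1$ and fix any $g$.

**Lemma 10:** For every $\varepsilon>0$ there is a smooth $\kappa\ge0$ with $0<N\int\kappa\le\varepsilon$ such that every limit path satisfies $\max_{\mathbb T}\|x-\bar x\|\le\varepsilon/3$.

*Proof:* We first show that, for any $\kappa$, limit paths satisfy
$$F(x)^Tx'+(P\circ x)'+\kappa\,(R\circ x)'=0\quad\text{a.e.} \tag{16}$$
Let $\xi$ be smooth. By (6) and Theorem 7, $\sum_i\mathbb E[\xi(t_0)\partial_iJ_i]=O(\sigma)$. For a fixed noise vector $e$, put $y^e(\theta)=(s_i(\theta+\sigma e_i))_{i\in\mathcal N}$. The Lipschitz function $t\mapsto P(s(t))$ is almost surely differentiable, so this estimate reads
$$\int g(e)\int_{\mathbb T}\xi\,\big[F(y^e)^T(y^e)'+(P\circ y^e)'+\kappa\,(R\circ y^e)'\big]\,d\theta\,de=O(\sigma).$$
For each $e$, $y^e\to x$ uniformly. The three derivatives are bounded in $L^2$, uniformly in $e$ and $\sigma$, and so converge weakly. Dominated convergence in $e$ proves (16).

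Now let $\kappa$ be a bump supported on an arc, with maximum $\kappa_*$ at $\theta_*$ and with $\kappa'\ne0$ elsewhere in the interior of the arc. Let $L$ be a Lipschitz constant of $F$ on $U$. Define
$$Q(x)=F(\bar x)^T(x-\bar x)+P(x),\qquad H=Q\circ x+\tfrac12\kappa\,R\circ x .$$
By (2), $Q\ge0$ on $U$. Below we abbreviate $R\circ x$ to $R$.

Passing to the limit in the optimality condition shows that $x_i(\theta_*)$ minimizes $u_i(\cdot,x^{-i}(\theta_*))+\kappa_*R_i$. Comparison with $\bar x_i$ gives $\kappa_*R_i\le\Lambda\|x_i-\bar x_i\|$ at $\theta_*$. By (4), $\|x_i(\theta_*)-\bar x_i\|\le2\Lambda/(\mu\kappa_*)$. Hence
$$H(\theta_*)\le K_0/\kappa_*,$$
where $K_0$ depends only on $\mathcal G^M$.

Consider the side of the bump on which $\kappa'<0$. There (15) gives $R'\ge0$ and $\|x'\|^2\le|\kappa'|R'/\mu$, while (4) gives $\|x-\bar x\|^2\le2R/\mu$. By the arithmetic–geometric mean inequality,
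$$|(F(x)-F(\bar x))^Tx'|\le\frac L\mu\sqrt{2R|\kappa'|R'}\le\frac\kappa2R'+\frac{L^2|\kappa'|}{\mu^2\kappa}R .$$
Using (16) and $R\le2H/\kappa$, we obtain
$$H'=-(F(x)-F(\bar x))^Tx'-\frac\kappa2R'+\frac{\kappa'}2R\le\frac{2L^2}{\mu^2}\Big(\frac1\kappa\Big)'H .$$
Gronwall's inequality gives $H\le H(\theta_*)\exp(2L^2/(\mu^2\kappa))$. Reflection preserves (15) and (16), so the same bound holds on the other side of the bump.

Let $0<\delta<\kappa_*$. On $\{\kappa\ge\delta\}$ we conclude that
$$\|x-\bar x\|^2\le\frac{4K_0}{\mu\delta\kappa_*}\exp\Big(\frac{2L^2}{\mu^2\delta}\Big). \tag{17}$$
On the remaining arc, (15) and $|R'|\le\Lambda\sqrt N\|x'\|$ give $\|x'\|\le\Lambda\sqrt N|\kappa'|/\mu$. The path therefore moves by at most $2\Lambda\sqrt N\delta/\mu$ there.

Choose $\delta$ so that this movement is at most $\varepsilon/6$. Then choose $\kappa_*>\delta$ so that the right side of (17) is at most $(\varepsilon/6)^2$. Neither bound depends on the width of the bump, which we finally choose so that $N\int\kappa\le\varepsilon$. ■

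**Theorem 11:** For every $\varepsilon>0$, $\mathcal G^M$ has an $\varepsilon$-elaboration with finitely many types such that:
1) each player $i$ has exactly one type that is not normal, and $\bar x_i$ is strictly dominant for that type;
2) in every equilibrium, every type of every player $i$ plays within $\varepsilon$ of $\bar x_i$.

*Proof:* Take $\kappa$ from Lemma 10. By Corollary 8, we may fix $\sigma$ so small that every equilibrium of $\Gamma_\sigma$ satisfies $\|s_i(r)-\bar x_i\|\le\varepsilon/2$ for all $i$ and $r$.

Divide $\mathbb T$ into $n$ equal arcs. Player $i$ has one normal type for each arc, and one further type $*$ with cost $\|x_i-\bar x_i\|^2$. (Add a constant to this cost if it happens to equal $u_i$.) Assign weights to type profiles as follows.

- The profile of arcs $(I_1,\dots,I_N)$ has weight $\Pr(t_i\in I_i\ \forall i)$.
- The profile in which player $i$ has type $I_i$ and all others have type $*$ has weight $\mathbb E[\kappa(t_0)\mathbf 1_{\{t_i\in I_i\}}]$.
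- All other profiles have weight zero.

The total weight is $1+N\int\kappa$. After normalization we obtain an $\varepsilon$-elaboration satisfying 1).

In any of its equilibria, type $*$ plays $\bar x_i$ and the normal types play pure actions. These actions define step functions $s_i^n$ on $\mathbb T$. By the definition of $R_i$, type $I_i$ minimizes $\int_{I_i}V_i(y,r)\,dr$, where $V_i$ is computed against $s^n$. The argument of Lemma 3, with $f$ averaged over arcs, gives
$$\|s_i^n(r)-s_i^n(r')\|\le\frac K\sigma\Big(|r-r'|+\frac2n\Big).$$
Any sequence of such equilibria with $n\to\infty$ therefore has a uniformly convergent subsequence. Passing to the limit in the optimality conditions shows that its limit is an equilibrium of $\Gamma_\sigma$, and so lies within $\varepsilon/2$ of $\bar x_i$ for each $i$. Hence 2) holds for all sufficiently large $n$. ■

We can now answer **(a)** and **(b)** together.

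**Theorem 12:** Under Assumption 1, the following statements about $x\in U$ are equivalent:

(i) $x$ is the VE;

(ii) $x$ is robust in $\mathcal G^M$;

(iii) $x$ is robust when Definition 1.2 is restricted to finite elaborations in which every type is normal or has a strictly dominant strategy.

*Proof:* Theorem 2 gives (i) ⟹ (ii), and (ii) ⟹ (iii) is immediate. Suppose $x\ne\bar x$, and take $0<\delta<\min(1,\|x-\bar x\|/2)$. For every $\varepsilon<\delta/\sqrt N$, all equilibria of the elaboration in Theorem 11 satisfy $\|X-x\|>\delta$ with probability one. Thus (iii) fails. ■

The commitment types in Theorem 11 play $\bar x$, but this choice could not be used to select another GNE. By Theorem 2, rare types committed to any other point leave an equilibrium close to $\bar x$. The selected point is also the same for all admissible $M$. It depends only on the ratios of the players' fines.

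**Corollary 13:** Let $w_i>0$, and let player $i$ pay $M/w_i$ per unit of violation. If Assumption 1 holds for the costs $w_i\varphi_i$, then the only robust equilibrium is Rosen's normalized equilibrium with weights $w$.

*Proof:* Multiplying player $i$'s cost by $w_i$ changes no equilibrium of any elaboration, and it makes the fines equal. The VE of the rescaled game is the normalized equilibrium with weights $w$ [3]. Apply Theorem 12. ■

## V. CONCLUSIONS AND FUTURE WORK

For strongly monotone games whose smooth convex shared constraints are enforced by a large common fine, the refinement proposed in [1] coincides with robustness to incomplete information. No player in our model observes a price or communicates a multiplier. Equal multipliers follow from the requirement that a prediction survive rare types and the higher-order doubts they create. Under the corresponding monotonicity condition, Rosen's weights are inversely proportional to the fines, although no fine is paid at the selected equilibrium.

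Strong monotonicity was used in both halves of the argument. We have not determined whether every robust GNE of a merely monotone or non-monotone game is variational. The energy inequality also uses the form (1) of the fine. Its extension to the distance from an arbitrary closed convex set is left open.
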